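# Computing outbreak size on expanders with pure differential privacy and optimal error

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected size of an outbreak on a contact network informs public health decisions, but the network itself is confidential. Li, Nguyen and Vullikanti (2024) showed that on $d$-regular spectral expanders above the epidemic threshold, this quantity can be released in polynomial time under $(\epsilon,\delta)$-edge differential privacy, with multiplicative error $1+\eta$ and additive error $\mathrm{polylog}(n)/\epsilon$. They asked whether edge expansion alone permits sublinear error. We give a polynomial-time algorithm with pure $\epsilon$-differential privacy, no multiplicative error, and additive error $O(1/(\epsilon d))$ on a larger class of expanders, in which $d$ is only the minimum degree. We also answer their question: on every graph of edge expansion $h$, and for every transmission probability, the error is $O(n/(\epsilon h\log n))$. Both bounds are optimal on their classes. If the parameters of the class are not public, the bounds grow by a factor $\log\log n$.

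## 1 Introduction

Network models of epidemics predict how many people an infection will reach from a record of who meets whom. Publishing such a prediction can expose that record, since a single contact may join two large communities and change the answer by a constant fraction of the population. Differential privacy prevents this exposure, but on some networks it forces linear error. The natural goal is an efficient algorithm that is private on all networks and accurate on the well-connected ones.

Li et al. (2024) gave the first such algorithm for the expected number of infections $f_s(G)$ caused by $s$ random sources. Their main result (Theorem 5.8, proved for $s=1$) is a $(1+\eta,\mathrm{polylog}(n)/\epsilon)$-approximation under approximate edge privacy. Its analysis covers $d$-regular graphs with transmission probability $p\ge(1+\alpha)/d$ whose nontrivial normalized eigenvalues are small in terms of $\alpha$.

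### 1.1 Our Contributions

We give one polynomial-time algorithm that is $\epsilon$-edge differentially private on all graphs, with $\delta=0$. For every $s$, with probability $1-\beta$, its error is purely additive and at most $O(K\log(\log n/\beta)/\epsilon)$, where $K$ depends on the graph class (Theorem 5.12). If the class parameters are public, the expected error is $O(K/\epsilon)$.

For *supercritical expanders* of minimum degree $d$ we obtain $K=1/d$. This class contains the graphs treated by Li et al. (2024), and it allows irregular graphs, unbounded degrees and any constant spectral gap. The bound is optimal on the class, even under approximate privacy (Theorem 6.2). On regular expanders, a variant achieves the stronger guarantee of *node* privacy with $K=1$.

We then assume only edge expansion $h$. If $p(h+1)\ge1+\alpha$, then $K=\sqrt{\log n}/h$. This threshold is sharp: for a fixed integer $h$ and fixed $p>0$ with $p(h+1)<1$, every private algorithm has polynomial error. For every $p$ we obtain $K=pn^{1-c\min(1,ph)}+1/n$, and also $K=n/(h\log n)$. This answers the question in the conclusion of Li et al. (2024). The last bound is optimal (Theorem 6.3).

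The algorithm adds noise to a semidefinite relaxation of the outbreak size. The relaxation has low sensitivity on every graph. It is exact when the sampled transmission graphs can be reweighted into good expanders without loading any edge heavily *on average over the samples*. This averaging removes the logarithmic factors that appear when each sample must be certified separately. For general edge expanders we also prove that the large percolation cluster is unique, and stays unique after $n^{1/30}$ edge deletions, with no assumption on the degrees (Theorem 5.10).

### 1.2 Related Work

To our knowledge, the bound of Li et al. (2024) is the best previous guarantee for this problem. Hod et al. (2026) experimentally evaluate epidemic simulations on node-private synthetic networks. Brown et al. (2026) privately estimate general monotone statistics. Their accuracy is measured against the values of the statistic on individual random subsamples, whereas we need the mean.

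Low-sensitivity surrogates for graph statistics, known as Lipschitz extensions, were introduced by Blocki et al. (2013) and Kasiviswanathan et al. (2013). Kalemaj et al. (2023) construct one for the number of components, and Chen et al. (2024) construct them within sum-of-squares programs. We select among surrogates by the generalized exponential mechanism of Raskhodnikova and Smith (2016). Our relaxation combines deletion variables shared across samples, as in the linear programs for epidemic control of Babay et al. (2022), with the semidefinite constraints of Arora et al. (2009). Reweighting edges to improve a spectral gap goes back to Boyd et al. (2004).

Supercritical percolation on regular expanders is studied by Diskin and Krivelevich (2022) and Diskin et al. (2026). For expanders of bounded degree, Alon et al. (2004) proved that for every $p$ at most one cluster has size above $n^{1-c}$. Krivelevich et al. (2020) showed that the second cluster can be polynomially large, and Theorem 6.3 exploits the same phenomenon.

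Our proofs borrow several ideas. Lemma 5.1 is a version of the argument of Benjamini and Schramm (1996) and of Pete's appendix to Chen and Peres (2004). We also use sprinkling (Ajtai et al., 1982), thinning (Aizenman et al., 1983), contraction of a sampled subgraph to reduce density (Karger et al., 1995), and the second moment method for planted paths (Arias-Castro et al., 2008).

## 2 Preliminaries

### 2.1 Independent Cascades Model

Let $G=(V,E)$ have $n\ge2$ vertices. The source set $I_0$ consists of $s\le n$ independent uniform vertices. Each newly infected vertex has one chance to infect each neighbor, and succeeds independently with probability $p\in(0,1]$.

Let $G_p$ retain each edge independently with probability $p$. We call its edges *open* and its components *clusters*. The infected set is distributed as the union of the clusters meeting $I_0$. Hence
$$f_s(G)=\mathbb E\,g(G_p),\qquad g(H)=\sum_{C}|C|\,\varphi(|C|),\qquad \varphi(t)=1-(1-t/n)^s,$$
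where $C$ ranges over the components of $H$.

### 2.2 Differential Privacy Model

The vertex set and the parameters $p,s$ are public. Two graphs are *edge-neighbors* if they differ in one edge, and *node-neighbors* if they differ only in edges at one vertex. The *sensitivity* of a statistic is its largest change between neighbors.

**Definition 2.1.** *An algorithm $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal M(G)\in S]\le e^\epsilon\Pr[\mathcal M(G')\in S]+\delta$ for all neighbors $G,G'$ and all events $S$. If $\delta=0$, we call it $\epsilon$-private.*

**Lemma 2.2** (Dwork and Roth, 2014). *Adding $\mathrm{Lap}(\Delta/\epsilon)$ to a statistic of sensitivity $\Delta$ is $\epsilon$-private. If scores $(\sigma_i)_{i\in\mathcal D}$ have sensitivity $1$, then choosing $i$ with probability proportional to $e^{-\epsilon\sigma_i/2}$ is $\epsilon$-private, and $\sigma_i\le\min\sigma+(2/\epsilon)\ln(|\mathcal D|/\beta)$ with probability $1-\beta$. Privacy parameters add under composition.*

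### 2.3 Problem Definition

Throughout, $\epsilon\in(0,1]$ and $\beta\in(0,1/10]$. An algorithm has *error* $\mathcal E$ on $G$ if its output is within $\mathcal E$ of $f_s(G)$ with probability at least $1-\beta$. Adding $\mathcal E$ to the output gives a $(1,2\mathcal E)$-approximation in the sense of Li et al. (2024).

Write $\partial S$ and $\partial_HS$ for the sets of edges leaving $S$ in $G$ and in $H$, and $\mathrm{vol}(S)$ for the sum of the degrees of $S$ in $G$. The graph has *edge expansion* $h>0$ if $|\partial S|\ge h\min(|S|,n-|S|)$ for all $S$.

**Definition 2.3.** *Let $\alpha,\gamma\in(0,1]$. A set $S$ is $\alpha$-spreading if $p(|\partial S|+|S|)\ge(1+\alpha)|S|$. The pair $(G,p)$ is an $(\alpha,\gamma)$-supercritical expander if*

1. *$|\partial S|\ge\gamma\min(\mathrm{vol}(S),\mathrm{vol}(V\setminus S))$ for all $S$, and*
2. *every $S$ with $\mathrm{vol}(S)\le\gamma\,\mathrm{vol}(V)$ is $\alpha$-spreading.*

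An $\alpha$-spreading set satisfies $p|\partial S|\ge\alpha|S|$. Any other set satisfies $|S|>p|\partial S|/2$.

Suppose that $G$ has minimum degree $d$ and its normalized adjacency matrix has second eigenvalue at most $\lambda\in[0,1)$. Then $|\partial S|\ge(1-\lambda)\mathrm{vol}(S)\mathrm{vol}(V\setminus S)/\mathrm{vol}(V)$. So if $pd(1-\lambda)\ge1+\alpha$, the pair is supercritical with parameters $\alpha/2$ and $\min(\alpha/4,(1-\lambda)/2)$. This covers the regime of Li et al. (2024).

## 3 A Relaxation with Low Global Sensitivity

In this section, we define the statistic to which noise is added and give a condition under which it has no bias.

Let $\mathcal K$ be the set of positive semidefinite matrices $X\in[0,1]^{V\times V}$ with unit diagonal for which $D_{uv}=1-X_{uv}$ satisfies the triangle inequality. Write $X_v$ for the row of $v$. For $z\in[0,1]^V$ with sorted entries $z_{[1]}\ge\dots\ge z_{[n]}$, define the convex function
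$$\psi(z)=\mathbb E\max_{r\in I_0}z_r=\sum_i(\varphi(i)-\varphi(i-1))\,z_{[i]}.$$
Fix sets $\Omega_1,\dots,\Omega_N$ of vertex pairs. Put $H_j=(V,E\cap\Omega_j)$ and $\bar f(G)=\frac1N\sum_jg(H_j)$.

**Definition 3.1.** *For $\Delta>0$, let $f^\Delta(G)$ be the minimum of*
$$\frac1N\sum_{j=1}^N\sum_{v\in V}\psi(X^j_v)+\Delta\sum_ex_e$$
*over $X^1,\dots,X^N\in\mathcal K$ and $x\in[0,1]^{\binom V2}$, subject to $1-X^j_{uv}\le x_{uv}$ for all $j$ and all $uv\in H_j$. The node version has $x\in[0,1]^V$, penalty $\Delta\sum_vx_v$, and constraints $1-X^j_{uv}\le x_u+x_v$.*

**Lemma 3.2.** *For every choice of the sets $\Omega_j$, we have $0\le f^\Delta\le\bar f$, and $f^\Delta$ has edge (respectively node) sensitivity at most $\Delta$. A value in $[f^\Delta-1/n,f^\Delta]$ can be computed deterministically in polynomial time.*

*Proof.* Take $x=0$, and let $X^j_{uv}$ indicate that $u$ and $v$ are connected in $H_j$. This solution is feasible and has value $\bar f$.

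Given a solution for $G$ and a neighbor $G'$, raise to $1$ the variable of the edge or vertex at which they differ. The result is feasible for $G'$ and costs at most $\Delta$ more. The same holds with $G$ and $G'$ exchanged.

The program is convex, with explicit subgradients and a separation oracle. Its feasible region is bounded and contains a ball of inverse polynomial radius around the point with off-diagonal entries $1/2$ and $x\equiv3/4$. So the ellipsoid method applies. □

**Definition 3.3.** *A certificate for $H$ is a function $w:E(H)\to[0,n^6]$, extended by zero to other pairs, such that for every component $C$ and every $X\in\mathcal K$,*
$$\frac1{|C|}\sum_{u,v\in C}D_{uv}\le\sum_{e\in H[C]}w(e)D_e.\tag{1}$$
*The load $\kappa(G,p)$ is the minimum of $\max_e\mathbb E\,w_{G_p}(e)$ over all rules assigning a certificate $w_H$ to each subgraph $H$. The node load uses $\max_v\sum_{e\ni v}\mathbb E\,w_{G_p}(e)$ instead.*

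By the triangle inequality, (1) holds if $w\ge|C|$ on $H[C]$. We call $w\equiv n$ the *trivial* certificate. It shows that $\kappa\le pn$. The node load is at most $\kappa$ times the maximum degree. Certificates are used only in the analysis.

**Lemma 3.4.** *Let $w_j$ be a certificate for $H_j$, and let $\bar w=\frac1N\sum_jw_j$. If $\bar w(e)\le\Delta$ for all $e$, then $f^\Delta(G)=\bar f(G)$. In the node version, the same holds if $\sum_{e\ni v}\bar w(e)\le\Delta$ for all $v$.*

*Proof.* Given that $I_0$ meets $C$, a uniform element of $I_0\cap C$ is uniform in $C$. Thus $\psi(z)\ge\frac{\varphi(|C|)}{|C|}\sum_{u\in C}z_u$. Using $\varphi\le1$ and (1), every feasible solution satisfies
$$\sum_v\psi(X^j_v)\ge g(H_j)-\sum_C\frac1{|C|}\sum_{u,v\in C}(1-X^j_{uv})\ge g(H_j)-\sum_ew_j(e)x_e.$$
Averaging over $j$ and adding the penalty gives a value of at least $\bar f$. For the node version, replace $x_{uv}$ by $x_u+x_v$. □

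## 4 Polynomial-time Algorithm

The algorithm takes a public finite set $\mathcal D\subset[1/n,\infty)$ of candidates for $\Delta$. The default is $\mathcal D=\{2^i/n:0\le i\le\lceil\log_2(2n^3)\rceil\}$.

1. Let $N=\lceil6n^8\ln(8n^2/\beta)\rceil$. Put each vertex pair in each $\Omega_j$ independently with probability $p$.
2. For each $\Delta\in\mathcal D$, compute the approximation $\tilde f^\Delta$ of Lemma 3.2.
3. Let $\tau=(4/\epsilon)\ln(4|\mathcal D|/\beta)$ and $u_\Delta=4\tau\Delta-\tilde f^\Delta$. Define
$$\sigma_\Delta=\max_{\Delta'\in\mathcal D}\frac{u_\Delta-u_{\Delta'}}{2\Delta+2\Delta'},$$
and choose $\hat\Delta$ with probability proportional to $e^{-\epsilon\sigma_{\hat\Delta}/4}$.
4. Return $\tilde f^{\hat\Delta}+\mathrm{Lap}(4\hat\Delta/\epsilon)$.

Step 3 is the mechanism of Raskhodnikova and Smith (2016).

**Theorem 4.1.** *The algorithm runs in polynomial time and is $\epsilon$-private on all graphs. If $\Delta\in\mathcal D$ and $\Delta\ge2\kappa(G,p)$, its error on $G$ is at most $7\tau\Delta$. The same holds for node privacy, with the node version and the node load.*

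*Proof.* Fix the sets $\Omega_j$, which do not depend on $G$. Each $\tilde f^\Delta$ has sensitivity at most $\Delta+1/n\le2\Delta$, so each $\sigma_\Delta$ has sensitivity at most $1$. Steps 3 and 4 are therefore each $\epsilon/2$-private.

For accuracy, note that the $H_j$ are independent copies of $G_p$. Apply an optimal certificate rule to them. Each average in Lemma 3.4 has mean at most $\Delta/2$ and terms in $[0,n^7]$. By the Chernoff bound, it exceeds $\Delta$ with probability at most $e^{-N/(6n^8)}$. Hence $f^\Delta=\bar f$ with probability at least $1-\beta/4$. By Hoeffding's inequality, $|\bar f-f_s(G)|\le1/n$ with probability at least $1-\beta/4$.

The minimum score is $0$, so $\sigma_{\hat\Delta}\le\tau$ with probability at least $1-\beta/4$. Comparing $\hat\Delta$ with $\Delta$ then gives
$$(\bar f-\tilde f^{\hat\Delta})+2\tau\hat\Delta\le(\bar f-\tilde f^\Delta)+6\tau\Delta\le1/n+6\tau\Delta.$$
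The first term on the left is nonnegative. The noise has absolute value at most $\tau\hat\Delta$ with probability at least $1-\beta/4$. So the total error is at most $6\tau\Delta+2/n\le7\tau\Delta$. □

## 5 Utility Guarantees

It remains to bound the load. In this section $H=G_p$. We assume that $n$ exceeds a suitable constant, since otherwise the trivial certificate gives the stated bounds.

Call a graph *$(j,m)$-fragile* if deleting at most $j$ edges can leave two components with at least $m$ vertices each. If $H+e$ is $(j,2m)$-fragile, then deleting $e$ as well shows that $H$ is $(j+1,m)$-fragile. Therefore
$$\Pr[H\text{ is }(j,2m)\text{-fragile}\mid e\in H]\le\Pr[H\text{ is }(j+1,m)\text{-fragile}].\tag{2}$$

### 5.1 Percolation Estimates

We first show that a fixed vertex rarely lies in a large connected spreading set with few open boundary edges.

**Lemma 5.1.** *For each $\alpha\in(0,1]$ there are $\eta,c\in(0,1]$ with the following property. Call $S$ thin if it is $\alpha$-spreading, $H[S]$ is connected, and $|\partial_HS|\le\eta p|\partial S|$. For every $G$, $p$, vertex $u$ and $t\ge0$, the probability that $u$ lies in a thin set with $p|\partial S|\ge t$ is at most $e^{-ct}$.*

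*Proof.* Let $q=p/(1+\alpha)$. Fix a spreading set $S\ni u$, and put $B=|\partial S|$ and $y=qB/(1-q)$. Then $|S|\le y$ and $pB\le2y$.

We can obtain $G_q$ from $H$ by retaining each edge with probability $1/(1+\alpha)$. Retaining a spanning tree shows that
$$\Pr[H[S]\text{ connected}]\le(1+\alpha)^{y}\Pr[G_q[S]\text{ connected}].$$
The boundary edges are independent of $H[S]$, and for $z\in(0,1)$,
$$\Pr[|\partial_HS|\le\eta pB]\le z^{-\eta pB}(1-p+pz)^B\le z^{-2\eta y}(1-q)^Be^{-(\alpha-2z)y}.$$
So $S$ is thin with probability at most
$$\Pr[S\text{ is the cluster of }u\text{ in }G_q]\cdot\exp\big(-y[\alpha-\ln(1+\alpha)-2z-2\eta\ln(1/z)]\big).$$
Choose $z$ and then $\eta$ so that the bracket is a positive constant $2c$. Now sum over the sets $S$ with $2y\ge t$. □

For $e\in H$, let $y(e)$ be $1/\eta$ plus the maximum of $p|\partial S|$ over thin sets with $e\in\partial_HS$, where an empty maximum is $0$. Write $y(F)=\sum_{e\in F}y(e)$. A *bond* of a cluster is a partition into two nonempty sets that are each connected in $H$.

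**Lemma 5.2.** *The weights $y$ have the following properties.*

1. *$1\le y(e)\le1/\eta+n^2$ and $\mathbb E[y(e)^4\mid e\in H]=O_\alpha(1)$.*
2. *If $A$ is an $\alpha$-spreading side of a bond, then $y(\partial_HA)\ge p|\partial A|$.*
3. *Let $b$ be positive weights on the vertices of a cluster $C$. If $y(\partial_HA)\ge\lambda\min(b(A),b(A'))$ for every bond $(A,A')$, then $y(\partial_HS)\ge\lambda\, b(S)b(C\setminus S)/b(C)$ for all $S\subseteq C$.*

*Proof.* Closing a boundary edge of a thin set leaves it thin. So Lemma 5.1, applied at both ends of $e$, gives $\Pr[y(e)\ge1/\eta+t\mid e\in H]\le2e^{-ct}$. This proves (1).

For (2), if $A$ is thin then any one edge of $\partial_HA$ has enough weight. Otherwise $y(\partial_HA)\ge|\partial_HA|/\eta\ge p|\partial A|$.

For (3), the cut $\partial_HS$ is a disjoint union of cuts of bonds. A path from $u\in S$ to $v\in C\setminus S$ crosses one of these an odd number of times, so that bond separates $u$ from $v$. Summing over these bonds,
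$$b(S)b(C\setminus S)\le\sum b(A)b(A')\le b(C)\,y(\partial_HS)/\lambda.\qquad\square$$

The next two lemmas are deterministic. The first produces many paths between large sets, and the second bounds their overlaps.

**Lemma 5.3.** *Let a multigraph have positive node weights $\rho$ with total $\bar\rho$. Suppose that $\lambda|\partial S|\ge a\min(\rho(S),\bar\rho-\rho(S))$ for all $S$, where $\lambda>0$ and $a\in(0,1]$. Give a path with $j$ edges the weight $\lambda^j/\prod\rho(x)$, the product being over its interior nodes. If $A,B$ are disjoint and $\rho(A),\rho(B)\ge m>0$, then the paths from $A$ to $B$ with interior outside $A\cup B$ have total weight at least $am(m/\bar\rho)^{2/a}$.*

*Proof.* Set $v=1$ on $A$. For a node $x$ without a value, its *inflow* $I(x)$ is $\lambda\sum v(x')$, summed over the edges $xx'$ whose other end has a value. Repeatedly choose a node $x\notin B$ without a value that maximizes $I(x)/\rho(x)$. Let $v(x)$ be the smaller of this ratio and the last value assigned, which is initially $1$.

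By induction, $I(x)$ is at most the total weight of the paths from $A$ to $x$ whose interior nodes appear in the order chosen. So it suffices to bound the final total inflow $J$ of $B$.

Lay the chosen nodes in order along $[\rho(A),\bar\rho-\rho(B)]$, giving $x$ an interval of length $\rho(x)$. Let $t(z)$ be the value at position $z$, which is nonincreasing in $z$. Put
$$R(z)=J+\int_z^{\bar\rho-\rho(B)}t.$$

Fix $\ell\in(0,1]$, and let $S=\{v\ge\ell\}$ and $z'=\rho(S)$. Let $I_S$ denote the inflows at the moment when exactly $S$ has values. Each $x\notin S\cup B$ has $I_S(x)/\rho(x)<\ell$. Inflows only increase, so every later value, up to and including $v(x)$, is at least $I_S(x)/\rho(x)$. Hence
$$R(z')\ge\sum_{x\notin S}I_S(x)\ge\ell\lambda|\partial S|\ge\ell a\min(z',\bar\rho-z').$$
For $\rho(A)\le z\le z'$ we have $R(z)\ge(z'-z)\ell+R(z')\ge\ell a\min(z,\bar\rho-z)$, because $a\le1$.

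Taking $\ell=1$ gives $R(\rho(A))\ge am$. Taking $\ell=t(z)$ gives $-R'(z)\le R(z)/(a\min(z,\bar\rho-z))$ almost everywhere. Integrating, $J\ge am\exp(-\frac2a\ln\frac{\bar\rho}{m})$. □

Let $Q$ be a loopless multigraph, let $q\in(0,1]$ and $\theta\in(0,1/16]$, and let $\mu(x)\ge1+q\deg_Q(x)$. A *route* is a directed path or cycle $P=(x_0,e_1,\dots,e_j,x_j)$ with $j\ge1$. Its mass is
$$\nu(P)=\frac{(\theta q)^j}{n\prod_{i=1}^{j-1}\mu(x_i)}.$$
Write $|\nu|$ for the total mass, and $P\cap P'$ for the set of common edges.

**Lemma 5.4.** *The routes containing a given edge have mass at most $q/n$. Moreover,*
$$\sum_{P\cap P'\ne\emptyset}\nu(P)\nu(P')\,q^{-|P\cap P'|}\le|\nu|/n.$$

*Proof.* Let $T$ be an edge set with at most two edges at each node. Build the routes $P'\ni e$ by orienting $e$ and extending it at both ends. An extension at $x$, summed over its choices, multiplies $\nu(P')q^{-|P'\cap T|}$ by at most $\theta(q\deg_Q(x)+2)/\mu(x)\le2\theta$. Since $2(1-2\theta)^{-2}\le3$,
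$$\sum_{P'\ni e}\nu(P')q^{-|P'\cap T|}\le\frac{3\theta q}{n}\,q^{-\mathbf 1[e\in T]}.$$
Taking $T=\emptyset$ proves the first claim. Taking $T=P$ and then $T=\emptyset$ bounds the double sum by $9\theta^2q|E(Q)|/n^2$. The one-edge routes show that $|\nu|\ge2\theta q|E(Q)|/n$. □

### 5.2 Supercritical Expanders

Let $(G,p)$ be $(\alpha,\gamma)$-supercritical with minimum degree $d$. Constants in this subsection may depend on $\alpha$ and $\gamma$. Put $b(S)=p\,\mathrm{vol}(S)$ and $M=b(V)$. For $n\ge1/\gamma$, a vertex of minimum degree is spreading. So $b(v)\ge pd\ge\alpha$ for all $v$, and $M\ge\alpha n$.

**Lemma 5.5.** *Suppose that $M\le2n/\gamma^2$. For each constant $\zeta\in(0,1)$ there is a constant $\xi>0$ such that $H$ is $(\xi n,\zeta n)$-fragile with probability $O(1/n)$.*

*Proof.* We choose constants $m_0,\delta,m_1,\xi$ in this order, with $\delta\le\alpha/4$ and $m_1\ge m_0$. Write $H=H_1\cup H_2$ for independent percolations with parameters $p_1\ge(1-\delta)p$ and $\delta p$. Let $L$ be the set of vertices in clusters of $H_1$ of size at least $m_1$.

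*Large clusters of $H$ lie mostly in $L$.* Every set $S$ with $|S|<m_1$ is $\alpha/2$-spreading for $p_1$. This follows from Definition 2.3 if $b(S)\le\gamma M$, and from $p|\partial S|\ge\alpha\gamma n-m_1^2$ otherwise.

Let $Y$ count the vertices in clusters of $H_1$ with size in $[m_0,m_1)$. Such clusters are thin, so Lemma 5.1 gives $\mathbb EY\le\zeta n/8$ once $m_0$ is large in terms of $\alpha$ and $\zeta$. One edge changes $Y$ by at most $2m_1$. The Efron–Stein inequality then gives $\mathrm{Var}\,Y\le4m_1^2p|E|=O(n)$.

Each edge of $H_2$ moves fewer than $2m_0$ vertices into clusters of size at least $m_0$. Also $\mathbb E|E(H_2)|\le\delta n/\gamma^2$. Take $\delta\le\zeta\gamma^2/(16m_0)$. By Chebyshev's inequality, with probability $1-O(1/n)$, at most $\zeta n/2$ vertices outside $L$ lie in clusters of $H$ of size at least $m_0$.

*Fixed large sets are well connected in $H_2$.* Fix disjoint $A,B$ of size at least $\zeta n/2$. Take $Q=G$, $q=\delta p/2$, $\theta=1/16$ and $\mu(v)=1+q\deg(v)\le2b(v)/\alpha$. Lemma 5.3 applies with $\rho=\mu$, $\lambda=\theta q$, $a=\theta\delta\gamma\alpha/4$ and $\bar\rho=O(n)$. So the paths from $A$ to $B$ have $\nu$-mass at least a constant $\sigma>0$. By Lemma 5.4, $|\nu|\le q|E|/n=O(1)$.

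Janson's inequality (Alon and Spencer, 2016) states that no member of a family of paths is open in $G_q$ with probability at most
$$\exp\Big(-\sum_Pq^{|P|}+\sum_{P\ne P',\ P\cap P'\ne\emptyset}q^{|P\cup P'|}\Big).$$
For $t\in(0,1]$, include each $A$–$B$ path in the family independently with probability $tn\nu(P)q^{-|P|}\le1$. By Lemma 5.4, the expected exponent is at most $-t\sigma n+t^2|\nu|n$, and some family does at least this well. For a small constant $t$, it follows that $A$ and $B$ are disconnected in $G_q$ with probability at most $e^{-c'n}$. The constant $c'$ does not depend on $m_1$ or $\xi$.

We obtain $G_q$ from $H_2$ by deleting each edge with probability $1/2$. Hence the probability that at most $\xi n$ edges separate $A$ from $B$ in $H_2$ is at most $2^{\xi n}e^{-c'n}$.

*Union bound.* Condition on $H_1$ and fix a spanning forest $T$ of it. Suppose that the event of the first step holds, and that $H-F$ has two components of size at least $\zeta n$, with $|F|\le\xi n$. Their intersections $A,B$ with $L$ have size at least $\zeta n/2$, are unions of components of $T-F$, and are separated by $F$ in $H_2$. There are at most $\binom n{\le\xi n}3^{n/m_1+\xi n}$ candidates for $(A,B)$. For $m_1$ large and $\xi$ small, the total probability is at most $e^{-c'n/2}$. □

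**Lemma 5.6.** *An $(\alpha,\gamma)$-supercritical expander has $\kappa(G,p)=O(1/d)$.*

*Proof.* Let $\zeta=\alpha\gamma^2/4$. If $M\le2n/\gamma^2$ and $H$ is $(\xi n-1,2\zeta n)$-fragile, use the trivial certificate. By (2) and Lemma 5.5, this contributes $O(p)$ to $\mathbb Ew(e)$. This is $O(1/d)$, because $pd\le M/n=O(1)$.

In all other cases, we claim that every bond $(A,A')$ satisfies $y(\partial_HA)\ge2c_1\min(b(A),b(A'))$ for a constant $c_1>0$. By Definition 2.3, both $p|\partial A|$ and $p|\partial A'|$ are at least $\gamma\min(b(A),b(A'))$. So the claim follows from Lemma 5.2 if either side is spreading.

If neither side is spreading, then $b(A),b(A')>\gamma M$, and hence $|A|,|A'|>\gamma^2M/2\ge2\zeta n$. In particular $M\le2n/\gamma^2$, so $H$ is not fragile. Thus $y(\partial_HA)>\xi n-1=\Omega(M)$, which proves the claim.

By Lemma 5.2, $y(\partial_HS)\ge c_1b(S)$ whenever $S$ lies in a cluster $C$ and $b(S)\le b(C)/2$. We now follow the proof of Cheeger's inequality. Let $r_v=\deg_H(v)/b(v)$, and for $z\in\mathbb R^C$ put
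$$\Gamma(z)=\sum_{uv\in H[C]}y(uv)^2(r_u+r_v)(z_u-z_v)^2.$$
Suppose that $z\ge0$ and its support has $b$-weight at most $b(C)/2$. Integrate over the level sets of $z^2$, and apply Cauchy–Schwarz with $(z_u+z_v)^2/(r_u+r_v)\le z_u^2/r_u+z_v^2/r_v$. This gives
$$c_1\sum_vb(v)z_v^2\le\sum_{uv}y(uv)|z_u^2-z_v^2|\le\Gamma(z)^{1/2}\Big(\sum_vb(v)z_v^2\Big)^{1/2}.$$
For general $z$, apply this to the positive and negative parts of $z-z^*$, where $z^*$ is a $b$-weighted median. Since $b(v)\ge pd$,
$$\frac1{|C|}\sum_{u,v\in C}(z_u-z_v)^2\le2\sum_{v\in C}(z_v-z^*)^2\le\frac{2\,\Gamma(z)}{c_1^2\,pd}.$$
For $X\in\mathcal K$, the quantity $D_{uv}$ is half the squared distance between Gram vectors of $X$. Summing over their coordinates proves (1) for
$$w(uv)=\frac{2\,y(uv)^2(r_u+r_v)}{c_1^2\,pd},$$
which is $O(n^5)$ and so at most $n^6$.

Given $uv\in H$, we have $\mathbb E\,y(uv)^4=O(1)$. Also $\mathbb E\,r_u^2\le((1+b(u))^2+b(u))/b(u)^2=O(1)$, and likewise for $v$. By Cauchy–Schwarz, $\mathbb Ew(uv)=p\cdot O(1/(pd))=O(1/d)$. □

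### 5.3 General Edge Expanders

We now assume only that $G$ has edge expansion $h$. Above the threshold $p=1/(h+1)$ we use the following result.

**Lemma 5.7** (Arora et al., 2009). *Let $y$ be nonnegative weights on the pairs of a set $C$ such that every cut $(S,C\setminus S)$ has weight at least $\lambda|S||C\setminus S|$. If $D$ is a squared Euclidean distance on $C$ satisfying the triangle inequality, then $\lambda\sum_{u,v}D_{uv}\le O(\sqrt{\log|C|})\sum_ey(e)D_e$.*

**Lemma 5.8.** *If $p(h+1)\ge1+\alpha$, then $\kappa(G,p)=O_\alpha(\sqrt{\log n}/h)$.*

*Proof.* The smaller side $A$ of any bond is spreading, so $y(\partial_HA)\ge ph|A|$. By Lemma 5.2 with $b\equiv1$, Lemma 5.7 applies with $\lambda=ph/|C|$. Hence $w=O(\sqrt{\log n})\,y/(ph)$ satisfies (1). It is at most $n^6$ because $ph\ge\alpha$. Finally, $\mathbb Ew(e)=p\,\mathbb E[w(e)\mid e\in H]=O(\sqrt{\log n}/h)$. □

For arbitrary $p$, the sprinkling argument of Lemma 5.5 is unavailable, since lowering $p$ may destroy the large clusters. Instead we open a few random routes, so few that the distribution of $H$ hardly changes. To handle high degrees, we first contract the clusters of an independent sample.

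Let $H_0\sim G_q$. Let $Q$ be the multigraph whose nodes are the clusters of $H_0$ and whose edges are the edges of $G$ between different clusters. Define $\nu$ using $\mu(x)=|x|+q\deg_Q(x)$. For each route put
$$W(P)=\frac{(\theta q)^j}{n\prod_{i=1}^{j-1}|x_i|},\qquad\text{and let}\qquad Z=\sum_P\frac{W(P)^2}{\nu(P)}\ge|\nu|.$$

**Lemma 5.9.** *There is an absolute constant $\theta\in(0,1/16]$ such that $\mathbb EZ=O(1)$, uniformly in $G$ and $q$.*

*Proof.* In any graph, let $x$ be the cluster of a fixed vertex under $q$-percolation, and let $B$ be the number of edges leaving it. If $qB/|x|\ge t\ge2$, then $x$ is thin for $\alpha=1$ and $qB\ge t$. By Lemma 5.1, there is an absolute constant $C_0$ with
$$\mathbb E(1+qB/|x|)^7\le C_0.\tag{3}$$

Put $Y(x)=\mu(x)/|x|$. For a directed path $\pi=(x_0,e_1,\dots,x_i)$ in $Q$ with $i\ge0$, put
$$U(\pi)=\frac{|x_0|}n\prod_{l<i}\frac{\theta q}{|x_l|}.$$
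This weight is invariant under reversal. The routes with interior $\pi$ have total $W$-weight at most $U(\pi)Y(x_0)Y(x_i)$, and each of them has $W/\nu=\prod_lY(x_l)$. The one-edge routes contribute at most $\sum_xU(x)Y(x)$ to $Z$. Hence
$$Z\le2\sum_\pi U(\pi)\prod_lY(x_l)^3.$$

Let $B_l$ count the edges from $x_l$ to nodes other than $x_0,\dots,x_l$, and put $Y^+(\pi)=\prod_l(1+qB_l/|x_l|)$. Every edge at $x_l$ is counted there either for $\pi$ or for its reversal $\pi'$. So $\prod_lY(x_l)\le Y^+(\pi)Y^+(\pi')$. The AM–GM inequality and reversal invariance now give
$$Z\le2\sum_\pi U(\pi)\,Y^+(\pi)^6.$$

Generate a path by taking the cluster of a uniform vertex, following a uniform one of its $B_0$ edges, revealing the next cluster, and so on, stopping if some $B_l=0$. Given the past, $x_l$ is the cluster of a fixed vertex in a fresh percolation on $G-(x_0\cup\dots\cup x_{l-1})$, and $B_l$ is its boundary size in that graph. The expected sum over paths of length $i$ equals the expectation of
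$$\prod_{l<i}\frac{\theta qB_l}{|x_l|}\ \prod_{l\le i}\Big(1+\frac{qB_l}{|x_l|}\Big)^6.$$
By (3), this is at most $\theta^iC_0^{i+1}$. Take $\theta=\min(1/16,1/(2C_0))$ and sum over $i$. □

**Theorem 5.10.** *There is an absolute constant $c\in(0,1/30)$ such that, for every graph of edge expansion $h$ and every $p$,*
$$\Pr\big[G_p\text{ is }(n^{1/30},\,2n^{1-c\min(1,ph)})\text{-fragile}\big]=O(n^{-1/30}).$$

*Proof.* Let $c=\theta/120$. By decreasing $h$, we may assume $ph\le1$. We may also assume $ph\ge1/\ln n$, since otherwise $2n^{1-cph}>n$.

Write $H=H_0\cup H_1$ for independent copies of $G_q$, where $(1-q)^2=1-p$. Then $p/2\le q\le p$. Put
$$k=n^{1/30},\qquad a=\theta qh,\qquad m=nk^{-a/2}.$$
Then $a\ge1/k$ and $n/k\le m\le n^{1-cph}$. By Lemma 5.9, $Z\le k$ with probability $1-O(1/k)$. Condition on such an $H_0$ for the rest of the proof.

*Planting routes.* Draw $r=\lceil k^{12}\rceil$ routes, independently of each other and of $H_1$. Each equals $P$ with probability $\nu(P)/k$ and is empty with the remaining probability. Let $H'$ be $H$ together with their edges.

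For one draw $P$, the law of $H_1\cup P$ has density $\mathbb E_P\big[\mathbf 1[P\subseteq H_1]\,q^{-|P|}\big]$ with respect to the law of $H_1$. The second moment of this density is $\mathbb E\,q^{-|P\cap P'|}\le1+1/n$, by Lemma 5.4. So the two laws are within $n^{-1/2}$ in total variation. Adding further independent routes cannot increase this distance. By the triangle inequality,
$$d_{\rm TV}(H,H')\le r/\sqrt n=O(k^{-3}).\tag{4}$$
It therefore suffices to show that $H'$ is $(k,2m)$-fragile with probability $O(1/k)$.

Let $L\subseteq L'$ be the sets of vertices in components of size at least $m$ in $H$ and in $H'$. By (4), $\mathbb E(|L'|-|L|)=O(nk^{-3})$. Thus $|L'\setminus L|\le m$ with probability $1-O(k^{-2})$.

*Splits.* For a set $F$ of at most $k$ edges of $G$, let $T_F$ be the union of $L$ and the clusters of $H$ that contain an endpoint of $F$. A *split* is a triple $(F,A,B)$, where $A,B$ partition $T_F$ into unions of components of $H-F$ and $|A|,|B|\ge m$. The set $T_F$ contains at most $n/m+3k\le4k$ such components. So there are at most $n^{2k}2^{4k}\le e^{k^2}$ splits.

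By the Chernoff bound, the following holds with probability at least $1-n^{2k+2}e^{-\sqrt n/8}$. For every $F$ with $|F|\le k$, any two components of $H_0-F$ that are joined by at least $\sqrt n/q$ edges of $G$ are joined by more than $k$ edges of $H_1$. Consider an $H_1$ with this property and a split $(F,A,B)$.

In $G$, contract $A$, $B$ and each cluster of $H_0$ outside $T_F$ to single nodes. Apply Lemma 5.3 with vertex counts as weights and $\lambda=\theta q$. The paths from $A$ to $B$ have total weight at least $am/k\ge n/k^3$. Each of them is a route $P$ of $Q$ with weight $nW(P)$, unless it is a single edge inside one cluster of $H_0$.

We bound these exceptional edges. The clusters of $H_0$ that are broken by $F$ fall into at most $2k$ pieces in total. All edges of $H_1$ between a piece in $A$ and a piece in $B$ belong to $F$. So two such pieces are joined by fewer than $\sqrt n/q$ edges of $G$. The exceptional edges therefore have total weight at most $k^2\sqrt n\le n/(2k^3)$.

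The remaining routes have $W$-weight at least $1/(2k^3)$. By Cauchy–Schwarz, their $\nu$-mass is at least $1/(4k^6Z)\ge1/(4k^7)$. By Lemma 5.4, one draw is such a route and avoids $F$ with probability at least $1/(4k^8)-k/n\ge k^{-9}$. The interior nodes of this route are clusters of $H_0$ untouched by $F$, so it connects $A$ to $B$ in $H'-F$. By a union bound, with probability at least $1-e^{k^2-k^3}$, every split has $A$ connected to $B$ in $H'-F$.

*Conclusion.* Suppose that all these events hold, and that $H'-F$ has two components $U_1,U_2$ of size at least $2m$, with $|F|\le k$. Both lie in $L'$, so each contains at least $m$ vertices of $L$. Then $(F,\,T_F\cap U_1,\,T_F\setminus U_1)$ is a split whose sides are not connected in $H'-F$. This is a contradiction. □

**Lemma 5.11.** *For every $p$, we have $\kappa(G,p)=O(pn^{1-c\min(1,ph)})$.*

*Proof.* Let $j=n^{1/30}-1$ and $m=\lceil4n^{1-c\min(1,ph)}\rceil$. If $H$ is $(j,m)$-fragile, use the trivial certificate. By (2) and Theorem 5.10, this contributes $O(pn^{29/30})$ to $\mathbb Ew(e)$. Otherwise we show that $w\equiv8m+n/j$ is a certificate, which proves the lemma.

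Clusters with $|C|\le m$ satisfy (1) immediately. For a larger cluster, take a closed tour that traverses each edge of a spanning tree twice. Let $T_v$ be the subtree covered by the $2m$ steps that follow, cyclically, the first visit to $v$. Each $T_v$ has more than $m$ vertices, and each edge lies in at most $4m$ of these subtrees.

Fix $X\in\mathcal K$. Put $\Lambda=\sum_{e\in H[C]}D_e$ and $\Lambda_v=\sum_{e\in T_v}D_e$, so that $\sum_v\Lambda_v\le4m\Lambda$. Either $T_u$ meets $T_v$, or Menger's theorem gives more than $j$ edge-disjoint paths between them. In both cases $D_{uv}\le\Lambda_u+\Lambda_v+\Lambda/j$. Summing over $u,v\in C$ gives (1). □

### 5.4 The Main Theorem

We can now combine the bounds on the load with Theorem 4.1.

**Theorem 5.12.** *With the default $\mathcal D$, the algorithm of Section 4 runs in polynomial time and is $\epsilon$-edge differentially private on all graphs. For every $s$, with probability at least $1-\beta$, its output differs from $f_s(G)$ by*
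$$O\Big(\frac K\epsilon\log\frac{\log n}\beta\Big),$$
*where $K$ may be taken as follows.*

- *(a) $K=1/d$, if $(G,p)$ is an $(\alpha,\gamma)$-supercritical expander of minimum degree $d$.*
- *(b) $K=\sqrt{\log n}/h$, if $G$ has edge expansion $h$ and $p(h+1)\ge1+\alpha$.*
- *(c) $K=pn^{1-c\min(1,ph)}+1/n$, if $G$ has edge expansion $h$, for every $p$.*
- *(d) $K=n/(h\log n)$, if $G$ has edge expansion $h$, for every $p$.*

*The implied constants depend only on $\alpha$ and $\gamma$. If the class parameters are public, a single candidate $\Delta$ gives error $O(K\log(1/\beta)/\epsilon)$ and, with $\beta=1/(10n^2)$, expected error $O(K/\epsilon)$. All statements hold under $\epsilon$-node privacy with $K$ multiplied by the maximum degree.*

*Proof.* Lemmas 5.6, 5.8 and 5.11 give $\kappa=O(K)$ in cases (a), (b) and (c). For (d), use Lemma 5.8 with $\alpha=1$ if $ph\ge2$. If $x=ph<2$, then $\min(1,x)\ge x/2$, and Lemma 5.11 gives
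$$\kappa=O\big((n/h)\,x\,e^{-cx\ln n/2}\big)=O\big(n/(h\log n)\big).$$
In every case $1/n=O(K)$.

The default $\mathcal D$ has $O(\log n)$ elements, and one of them lies in $[2\kappa,4\kappa+1/n]$. So Theorem 4.1 gives the first bound. With public parameters, take $\mathcal D=\{\Delta\}$ for a large enough constant multiple $\Delta$ of $K$. The bias is then at most $2/n$ with probability $1-\beta$ and never exceeds $n+1$. The noise has mean absolute value $4\Delta/\epsilon$, which gives the expected error. For node privacy, use the node load. □

## 6 Lower Bounds

In this section, we show that parts (a) and (d) and the threshold in part (b) cannot be improved. We take $s=1$ and allow any $(\epsilon,\delta)$-private algorithm with $\delta\le\epsilon\beta/2$, regardless of running time. Put
$$k=\lfloor\ln(1/(2\beta))/\epsilon\rfloor=\Theta(\log(1/\beta)/\epsilon).$$

**Lemma 6.1.** *If $G'$ is obtained from $G$ by at most $k$ neighbor steps, then the error on one of the two graphs is at least $|f_1(G)-f_1(G')|/2$.*

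*Proof.* Otherwise the two sets of accurate outputs are disjoint. Group privacy then gives $1-\beta\le e^{k\epsilon}(\beta+\delta/\epsilon)\le3/4$, which is false. □

### 6.1 Lower Bound for Supercritical Expanders

**Theorem 6.2.** *There is an absolute $\gamma>0$ with the following property. Let $d\ge16$ and $p=8/d$, and let $n$ be large and even. Every edge-private algorithm has error $\Omega(\min(n,k/d))$ on some $(1,\gamma)$-supercritical expander with all degrees $\Theta(d)$. Under node privacy, the bound is $\Omega(\min(n,k))$.*

*Proof.* Let $R$ be a large integer constant. For each fixed $d\ge16$, a random $d$-regular graph has edge expansion $d/4$ with high probability (Bollobás, 1988). Take such graphs $G_0$ and $G_1$ on $V$, of degrees $d$ and $Rd$.

Every graph between $G_0$ and $G_0\cup G_1$ has degrees in $[d,(R+1)d]$ and satisfies $p|\partial S|\ge2|S|$ for $|S|\le n/2$. So it is $(1,\gamma)$-supercritical with $\gamma=1/(4(R+1))$.

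After percolation on $G_0$, each vertex is isolated with probability at least $e^{-16}$. Hence $f_1(G_0)\le(1-e^{-16})n+1$.

After percolation on $G_0\cup G_1$, a cluster of size at most $n/2$ is thin and has $p|\partial S|\ge2R$. By Lemma 5.1, any two vertices are connected with probability at least $1-2e^{-\Omega(R)}$. For large $R$, it follows that $f_1(G_0\cup G_1)-f_1(G_0)=\Omega(n)$.

Add the edges of $G_1$ to $G_0$ in batches of $k$. Some batch increases $f_1$ by $\Omega(\min(n,k/d))$, and Lemma 6.1 applies. For node privacy, each batch consists of the edges at $k$ vertices. □

### 6.2 Lower Bound for Edge Expanders

**Theorem 6.3.** *Fix an integer $h\ge1$ and let $n$ be large. Every edge-private algorithm has the following error on some graph of edge expansion $h$.*

1. *If $n^{-1/5}\le p\le1/(50h)$, the error is $\Omega(\min(1,pk)\,n^{1-24ph})$. For $p=1/(h\ln n)$, this is $\Omega(\min(n,\ kn/(h\log n)))$.*
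2. *If $p>0$ is a constant with $p(h+1)<1$, the error is $n^{\Omega(1)}$.*

*Proof.* We join two cliques by layers that expand but rarely transmit. Let $m,\ell,I$ be positive integers, put $r=p(2I+h-1)$, and suppose that
$$mh/I\ge I+h,\qquad 8m(1+h/I)^{\ell+1}\le n,\qquad mr^\ell\le1/4,\qquad pm/\ln n\to\infty.\tag{5}$$

Take disjoint sets $U,L_1,\dots,L_{\ell+1}$ with $|U|=m$, $|L_1|=\lceil mh/I\rceil$ and $|L_{i+1}|=\lceil(1+h/I)|L_i|\rceil$. By induction, $|L_i|+I/h\le2(mh/I)(1+h/I)^{i-1}$. So these sets have total size at most $2m(1+h/I)^{\ell+1}\le n/4$. Let $U'$ consist of $L_{\ell+1}$ and all unused vertices. Make $U$ and $U'$ cliques.

Each vertex of $U$ sends $h$ arcs to $L_1$. For $i\le\ell$, each vertex of $L_i$ sends $I+h$ arcs to $L_{i+1}$. Assign the heads cyclically, so that no arc is repeated and each vertex receives at most $I$ arcs. Let $G$ consist of the two cliques and these arcs, with orientations forgotten.

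Let $|S|\le n/2$. Summing out-degree minus in-degree over $S$ shows that at least $h|S\setminus U'|-I|S\cap U'|$ arcs leave $S$. At least $|S\cap U'|\,n/4$ clique edges also leave $S$. Since $I+h\le|L_1|\le n/4$, the graph has edge expansion $h$.

A path from $U$ to $U'$ leaves $U$ for the last time by one of $mh$ edges. It then takes at least $\ell$ further steps, each with at most $2I+h-1$ choices. So an open path exists with probability at most $mhp\,r^\ell\le1/4$, as $ph\le1$ in both cases. By (5), each clique stays connected with probability $1-o(1)$. With probability at least $1/2$, therefore, $U$ and $U'$ lie in two distinct clusters.

Form $G'$ by adding $\min(k,\lceil1/p\rceil)$ edges between $U$ and $U'$. This preserves the expansion. One of the new edges is open with probability at least $\min(1,pk)/2$, and merging the two clusters increases $g$ by at least $2m|U'|/n\ge m$. Since $g$ is monotone, $f_1(G')-f_1(G)\ge\min(1,pk)\,m/4$. By Lemma 6.1, it remains to choose parameters satisfying (5).

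For part 1, take $I=\lfloor1/(6p)\rfloor$, $\ell=\lceil\log_2(4n)\rceil$ and $m=\lfloor n^{1-24ph}/8\rfloor$. Then $r\le1/2$, $h/I\le12ph$, $\ell+1\le2\ln n$ and $m\ge\sqrt n\ge2I^2$. So (5) holds.

For part 2, take $I=1$, so that $r=p(h+1)<1$. Let $m=\lceil n^\vartheta\rceil$ and $\ell=\lceil\ln(4m)/\ln(1/r)\rceil$. Then (5) holds for a small enough constant $\vartheta>0$. □

## 7 Conclusion

The expected outbreak size of a supercritical expander can be released in polynomial time, under pure privacy, with optimal additive error. Edge expansion alone gives sublinear error, and its worst case over $p$ has order $n/(\epsilon h\log n)$.

Several questions remain. We do not know whether the factor $\sqrt{\log n}$ in Theorem 5.12(b) is needed, and the constants in the exponents of Theorems 5.12(c) and 6.3 differ. The graphs in Theorem 6.2 are regular only up to a constant factor, so exactly regular expanders might admit smaller error. Finally, our running time is a large polynomial, and practical use would require a faster relaxation.
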